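\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{On an entropy inequality for discrete time filters\\ with a wrong model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared mean errors of a wrongly specified nonlinear filter, summed over time, are bounded by a constant times the relative entropy of the true law with respect to the assumed one. The assumed signal is exponentially recurrent and locally mixing, while the observation densities and the true law are arbitrary. Sharp bounds on the error at a single time are also obtained.
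\end{abstract}

\section{Introduction}

A filter built on a wrong model makes a new error at every step, and one wants to know whether these errors accumulate. For uniformly mixing signals they do not. This was shown in \cite{LGO} by the Birkhoff metric method of \cite{AZ}; see \cite{CvH} for continuous time. For signals that are only recurrent, Kleptsyna and Veretennikov proved forgetting of the initial law in \cite{KV08}, and a time-uniform bound for wrong kernels in \cite{KV}. That bound requires the ratio of the true and the wrong densities to be uniformly close to one, and the observations to have a uniformly small influence. Both requirements exclude Gaussian noise. The authors ask whether the first can be localised, and they propose filters with an estimated parameter, studied under uniform mixing in \cite{Pap}, as the next step.

Two recent papers go in other directions. In \cite{GACM} the observation density is exact, the transition error is uniformly small in total variation, and the time-uniform bound requires a one-step contraction. The bounds of \cite{DMG} allow unstable signals, but they need a condition on the observed sequence which data generated by the model satisfy only on finite horizons.

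Here we ask how much the true law must differ from the model in order to mislead the filter. We measure the difference by the relative entropy $H_n$ of the joint laws of signal and observations up to time $n$. Entropy is an average, so it is localised by itself: a large error in a rarely visited region costs little. Let $e_n$ be the mean total variation error of the filter. Pinsker's inequality gives $e_N^2\le 2H_N$. We prove that
\[
e_0^2+e_1^2+\dots+e_N^2\le C\,H_N ,
\]
where $C$ depends only on the assumed signal. The true process need not be Markov. For predictions of the next observation such an inequality follows from the chain rule for entropy (see \cite{COC} for its use in filtering), but the chain rule does not give it for the hidden state. Without observations it is a transport--entropy inequality of Marton's type \cite{Mar}, which for homogeneous chains follows from the theorem of Dedecker and Gou\"ezel \cite{DG}.

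We also find the worst error at a given time $n$ when the entropy per step is at most $\kappa$. It is of order $\min(1,\sqrt\kappa+\kappa\ln n)$. So errors can accumulate, though slowly. They do not accumulate if both models are time-homogeneous. This contains the bound of \cite{KV}, gives a localised version of it, and covers Gaussian noise.

Section 2 contains the setting, the results and the auxiliary lemmata. The lemmata are proved in Section 3, and the three theorems in Sections 4--6.

\section{Setting and Main Results}

The signal $(X_n)_{n\ge0}$ and the observations $(Y_n)_{n\ge1}$ take values in standard Borel spaces with $\sigma$-finite reference measures $dx$ and $dy$. Put $\cF_n=\sigma(X_{0:n},Y_{1:n})$ and $\cG_n=\sigma(Y_{1:n})$. The $\sigma$-fields $\cF_{-1}$ and $\cG_0$ are trivial.

The statistician uses a \emph{wrong model} $\PP'$, under which $X_0\sim\mu_0'$ and
\[
\PP'(X_n\in dx,\ Y_n\in dy\mid\cF_{n-1})=p_n(X_{n-1},x)\,\Xi_n(x,y)\,dx\,dy .
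\]
Here $p_n(x,\cdot)$ and $\Xi_n(x,\cdot)$ are probability densities. They may vanish, and they may depend measurably on $Y_{1:n-1}$; this dependence is not shown. We write $P_n(x,dx')=p_n(x,x')\,dx'$.

The \emph{true law} $\PP$ is any law of $(X,Y)$ which has, for each $n$, a density $L_n$ with respect to $\PP'$ on $\cF_n$ with finite entropy $H_n=\EE\ln L_n$. Put $L_{-1}=1$, $H_{-1}=0$ and
\[
\ell_n=\ln(L_n/L_{n-1}),\qquad \kappa_n=\EE\ell_n=H_n-H_{n-1}\ge0 .
\]
Thus $\kappa_0$ is the relative entropy of the initial laws, and $\kappa_n$ is the mean relative entropy of step $n$.

We speak of the \emph{homogeneous case} when both laws are time-homogeneous hidden Markov models, as in \cite{KV}. The true model then has a transition kernel $Q$ and an observation density $\Psi$, and the wrong one has $P$ and $\Xi$. None of them depends on $n$ or on past observations.

\subsection{Main results}

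The exact filter, the wrong filter and the mean error are
\[
\mu_n=\PP(X_n\in\cdot\mid\cG_n),\qquad \mu_n'=\PP'(X_n\in\cdot\mid\cG_n),\qquad e_n=\EE\|\mu_n'-\mu_n\|_{TV},
\]
where $\|\alpha\|_{TV}=\sup_{|f|\le1}\alpha(f)$. The wrong filter is computed by the Bayes recursion with $p_n$ and $\Xi_n$. It is defined $\PP'$-a.s., hence $\PP$-a.s. We also use the Hellinger distance, $d^2(\alpha,\alpha')=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2$. Recall that $d^2$ is at most the relative entropy, and that
\begin{equation}\label{hell}
d^2\le\|\alpha-\alpha'\|_{TV}\le2d,\qquad \alpha(F)\le2\alpha'(F)+2d^2\quad\text{for }0\le F\le1 .
\end{equation}

\subsection*{Assumptions}

Both assumptions concern only the signal of the wrong model. They must hold for all $n$ and all past observations.

\begin{enumerate}
\item[(B1)] --- exponential recurrence ---

There are a finite measurable function $V\ge1$ and constants $\rho\in(0,1)$, $K<\infty$ such that
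\[
P_nV\le\rho V+K,\qquad \mu_0'(V)\le K .
\]

\item[(B2)] --- local mixing ---

Let $B=\{V\le2R\}$, where $R=R(\rho,K)$ is the constant of Lemma \ref{Locc}. There is $D\ge1$ such that
\[
p_n(x,z)\le D\,p_n(v,z)\qquad\text{for all }x,v,z\in B .
\]
\end{enumerate}

Conditions (A2) and (A4) of \cite{KV} for the kernel $P$, with the initial moment assumed there, imply (B1) and (B2). It suffices to take $V(x)=e^{c|x|}$ and the reference measure $P(0,\cdot)$. In the theorems and their proofs, $C$ denotes constants that depend only on $\rho$, $K$ and $D$.

\begin{Theorem}\label{T1}
Under (B1)--(B2) there are $C$ and $\lambda\in(0,1)$, depending only on $\rho,K,D$, such that for all observation densities $\Xi_n$, every true law, and all $N,n\ge0$,
\begin{equation}\label{main}
\sum_{k=0}^N\big(\EE\|\mu_k'-\mu_k\|_{TV}\big)^2\le C\,H_N ,
\end{equation}
\begin{equation}\label{point}
\EE\|\mu_n'-\mu_n\|_{TV}\le C\sum_{k=0}^n\Big(\lambda^{n-k}\sqrt{\kappa_k}+\frac{\kappa_k}{n-k+1}\Big).
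\end{equation}
\end{Theorem}

If $\kappa_k\le\kappa$ for all $k$, then (\ref{point}) gives $e_n\le C(\sqrt\kappa+\kappa\ln(n+2))$. Homogeneity removes the logarithm, with no recurrence or mixing condition on $Q$.

\begin{Theorem}\label{T2}
In the homogeneous case, assume (B1)--(B2) and let $\kappa_n\le\kappa$ for all $n\ge0$, where $\kappa\in(0,1/2]$. Then
\begin{equation}\label{unif}
\sup_n\EE\|\mu_n'-\mu_n\|_{TV}\le C\sqrt\kappa,\qquad
\sup_n\EE\,d^2(\mu_n,\mu_n')\le C\kappa\ln(1/\kappa).
\end{equation}
\end{Theorem}

The first bound in (\ref{unif}) is trivially true for $\kappa>1/2$ as well. All these orders are attained, even when the law of the signal is known exactly.

\begin{Theorem}\label{T3}
There are a homogeneous Markov chain satisfying (B1)--(B2) and a constant $c>0$ with the following property. Let this chain be the signal in both models, and let $\kappa\in(0,1/2]$. Then each of the following holds for suitable observation densities with $\sup_k\kappa_k\le\kappa$:
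\begin{enumerate}
\item[(a)] $e_n\ge c\sqrt\kappa$ for all $n\ge1$, in the homogeneous case;
\item[(b)] $\sup_n\EE\|\mu_n'-\mu_n\|_{TV}^2\ge c\kappa\ln(1/\kappa)$, in the homogeneous case;
\item[(c)] $e_n\ge c\min(1,\kappa\ln(n+1))$ at any prescribed time $n\ge1$, where the true observation density depends on time.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Assumption (A1) of \cite{KV} implies that the range of $\ell_n$ has length at most $q$ and that $\EE e^{-\ell_n}=1$. Hence $\kappa_n=\ln\EE e^{-(\ell_n-\EE\ell_n)}\le q^2/8$ by Hoeffding's lemma. For $\mu_0=\mu_0'$, Theorem \ref{T2} therefore gives the bound $Cq$ of \cite{KV} without its assumptions (A3) and (A5) on the observations.

Suppose in addition that the oscillation of $\ell_n$ is at most $q_{\mathcal K}$ on the event $\{(X_{n-1},X_n,Y_n)\in\mathcal K\}$, and that this event has probability at least $1-\varepsilon$ for all $n$. Then $\kappa_n\le\frac12e^q\,\mathrm{Var}\,\ell_n\le\frac12e^q(q_{\mathcal K}^2+q^2\varepsilon)$, and so
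\[
\sup_ne_n\le Ce^{q/2}\big(q_{\mathcal K}+q\sqrt\varepsilon\big).
\]
This is a localised bound of the kind conjectured in \cite[Remark 4]{KV}, although the remainder term differs from those suggested there.
\end{Remark}

\begin{Remark}
The entropies are often explicit.

\emph{Example 1.} Let $X_{n+1}=X_n+b(X_n)+\xi_{n+1}$ and $Y_n=h(X_n)+\zeta_n$, with independent standard Gaussian noises. Let the wrong model use $\tilde b$, $\tilde h$ and the correct initial law. Then $\kappa_0=0$ and
\[
\kappa_n=\tfrac12\EE|b-\tilde b|^2(X_{n-1})+\tfrac12\EE|h-\tilde h|^2(X_n).
\]
Suppose that $|x+b(x)|\vee|x+\tilde b(x)|\le c_1|x|+c_2$ with $c_1<1$, and that $\EE e^{4|X_0|}<\infty$. Then (B1)--(B2) hold with $V=e^{4|x|}$, and $\sup_n\EE V(X_n)<\infty$. If $|b-\tilde b|+|h-\tilde h|\le\varepsilon e^{|x|}$, we obtain $\sup_ne_n=O(\varepsilon)$, uniformly over such measurable $h$ and $\tilde h$.

\emph{Example 2.} Now let $b_\theta,h_\theta$ be a family with common constants $c_1,c_2$ and with $|b_\theta-b_{\theta'}|+|h_\theta-h_{\theta'}|\le|\theta-\theta'|e^{|x|}$. At step $n$ let the filter use an estimate $\hat\theta_n=\hat\theta_n(Y_{1:n-1})$ of the true $\theta$, without recomputing the past. This is a wrong model in our sense, and $\kappa_n=O\big((\EE|\hat\theta_n-\theta|^4)^{1/2}\big)$. If $\EE|\hat\theta_n-\theta|^4=O(n^{-2})$, then (\ref{point}) gives $e_n=O(n^{-1/2})$. No large deviation property of the estimator is needed.
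\end{Remark}

\begin{Remark}
Call a \emph{residual} at time $n$ any random variable
\begin{equation}\label{res}
Z_n=f(X_n,Y_{1:n})-\int f(x,Y_{1:n})\,\mu_n'(dx),\qquad |f|\le1 .
\end{equation}
Then $e_n=\sup_f\EE Z_n$. For any residuals $Z_n$ and real numbers $c_n$, Theorem \ref{T1} gives a Hoeffding inequality for the correctly specified filter:
\begin{equation}\label{hoeff}
\EE'\exp\Big(\sum_{n=0}^Nc_nZ_n\Big)\le\exp\Big(C\sum_{n=0}^Nc_n^2\Big).
\end{equation}
This follows by the duality argument of \cite{BG}. Put $S=\sum c_nZ_n$ and $d\PP=e^Sd\PP'/\EE'e^S$. Then $\ln\EE'e^S=\EE S-H_N\le(CH_N\sum c_n^2)^{1/2}-H_N\le\frac C4\sum c_n^2$.

For a stationary signal without observations, (\ref{hoeff}) forces the hitting time of every set of positive measure to have an exponential tail (cf.\ \cite[Remark 4]{DG}). So (\ref{main}) does not extend to polynomial recurrence.
\end{Remark}

\subsection{Auxiliary results}

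The first lemma is a standard occupation estimate. It will be applied both to $V(X_n)$ and to $\mu_n'(V)$.

\begin{Lemma}\label{Locc}
There are $R\ge2K/(1-\rho)$ and $\beta\in(0,1)$, depending only on $\rho$ and $K$, with the following property. If $U_j\ge1$ is adapted to a filtration $(\mathcal H_j)$ and $\EE'(U_{j+1}\mid\mathcal H_j)\le\rho U_j+K$, then for all $t\ge1$,
\[
\PP'\big(\#\{0\le j<t:U_j>R\}\ge t/9\ \big|\ \mathcal H_0\big)\le U_0\,\beta^t .
\]
\end{Lemma}

In Lemmata \ref{Lcov} and \ref{Llyap} we assume (B1)--(B2) and put
\[
\gamma=D^2/(D^2+1),\qquad r=\sqrt{\beta\vee\gamma}<1 .
\]
The second lemma is a form of forgetting. Its proof uses two conditionally independent copies of the signal, an idea taken from \cite{KV08}; see also \cite{DFMP}.

\begin{Lemma}\label{Lcov}
For $0\le k<n$ there is a $\cG_n$-measurable $\Gamma_{k,n}$ such that, simultaneously for all measurable $h,f$ with $|h|,|f|\le1$,
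\[
\big|\mathrm{Cov}'\big(h(X_{k+1}),f(X_n)\mid\cG_n\big)\big|\le\Gamma_{k,n},
\]
and $\EE'(\Gamma_{k,n}\mid\cG_k)\le C\mu_k'(V)\,r^{n-k}$.
\end{Lemma}

The third lemma is the key one. Its conditioning includes the hidden past, and this is what will permit an arbitrary change of measure.

\begin{Lemma}\label{Llyap}
There are $C_0=C_0(\rho,K,D)\ge1$ and an $(\cF_k)$-adapted process $W_k\ge1$, with $W_{-1}=1$, such that
\begin{equation}\label{drift}
\EE'(W_{k+1}\mid\cF_k)\le rW_k+C_0,\qquad k\ge-1,
\end{equation}
and, for every residual $Z_n$,
\begin{equation}\label{decay}
|\EE'(Z_n\mid\cF_k)|\le C_0\,r^{n-k}\,W_k,\qquad 0\le k\le n .
\end{equation}
\end{Lemma}

The last lemma says that the likelihood ratio seldom grows fast. It rests on the Hardy--Littlewood covering argument. For $a,b>0$ put $g_j=(\ell_j-a)^+$ and
\[
J_n(b)=\big\{g_k+\dots+g_n>b(n-k+1)\ \text{for some }0\le k\le n\big\}.
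\]

\begin{Lemma}\label{Lmax}
There is $C_a$, depending only on $a$, such that $\EE g_j\le C_a\kappa_j$ and
\[
\sum_{n=0}^N\PP(J_n(b))\le\frac{C_a}{b}H_N,\qquad
\PP(J_n(b))\le\frac{C_a}{b}\sum_{k=0}^n\frac{\kappa_k}{n-k+1}.
\]
\end{Lemma}

\section{Proofs of auxiliary Lemmata}

\emph{Proof of Lemma \ref{Locc}.}
Put
\[
\rho_1=\frac{1+\rho}2,\qquad\beta=\rho_1^{1/18},\qquad T=\frac{K\beta}{1-\beta},\qquad R=\frac{2(K+T)}{1-\rho}.
\]
Then $\rho u+K+T\le(u+T)/\beta$ for all $u\ge1$, and $\rho u+K+T\le\rho_1(u+T)$ for $u>R$. Let $N_t=\#\{0\le j<t:U_j>R\}$. It follows that $(U_t+T)\beta^t\rho_1^{-N_t}$ is a supermartingale. Hence
\[
\PP'(N_t\ge t/9\mid\mathcal H_0)\le\frac{U_0+T}{1+T}\,\beta^{-t}\rho_1^{t/9}\le U_0\,\beta^t .
\]
Lemma \ref{Locc} is proved.

\medskip
With this $R$, (B1) and Markov's inequality give
\begin{equation}\label{stay}
P_n(x,B)\ge1-\frac{2\rho R+K}{2R}\ge1-\rho_1,\qquad x\in B .
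\end{equation}
Below, $\pi_k(z)=\int p_{k+1}(v,z)\,\mu_k'(dv)$ is the density of $X_{k+1}$ given $\cG_k$ under $\PP'$.

\medskip\noindent
\emph{Proof of Lemma \ref{Lcov}.}
Let $t=n-k$ and fix $Y_{1:n}$. The conditional density of the path $x=(x_{k+1},\dots,x_n)$ is
\[
w(x)=w_0(x)\prod_{j=k+2}^np_j(x_{j-1},x_j),\qquad
w_0(x)=\mathrm{const}\cdot\pi_k(x_{k+1})\prod_{j=k+1}^n\Xi_j(x_j,Y_j).
\]
The covariance equals $\frac12\iint\Delta(x,v)\,w(x)w(v)\,dx\,dv$, where
\[
\Delta(x,v)=\big(h(x_{k+1})-h(v_{k+1})\big)\big(f(x_n)-f(v_n)\big).
\]
For $\epsilon=(\epsilon_{k+1},\dots,\epsilon_n)\in\{\pm1\}^t$, let $(x^\epsilon,v^\epsilon)$ be obtained by exchanging $x_j$ and $v_j$ whenever $\epsilon_j=-1$. This map preserves $dx\,dv$ and $w_0(x)w_0(v)$, and it multiplies $\Delta$ by $\epsilon_{k+1}\epsilon_n$. Put
\[
A_j^+=p_j(x_{j-1},x_j)\,p_j(v_{j-1},v_j),\qquad A_j^-=p_j(x_{j-1},v_j)\,p_j(v_{j-1},x_j).
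\]
Step $j$ contributes to $w(x^\epsilon)w(v^\epsilon)$ the factor $A_j^+$ if $\epsilon_{j-1}\epsilon_j=1$, and $A_j^-$ otherwise. Since $\epsilon_{k+1}\epsilon_n=\prod_{j=k+2}^n\epsilon_{j-1}\epsilon_j$, we obtain
\begin{align*}
\sum_\epsilon\epsilon_{k+1}\epsilon_n\,w(x^\epsilon)w(v^\epsilon)&=2w_0(x)w_0(v)\prod_{j=k+2}^n(A_j^+-A_j^-),\\
\sum_\epsilon w(x^\epsilon)w(v^\epsilon)&=2w_0(x)w_0(v)\prod_{j=k+2}^n(A_j^++A_j^-).
\end{align*}
Let $N(x,v)$ count the $j\in[k+2,n]$ for which $x_{j-1},x_j,v_{j-1},v_j$ all lie in $B$. It is unchanged by the exchanges. For such $j$, (B2) gives $A_j^\pm\le D^2A_j^\mp$, and so $|A_j^+-A_j^-|\le\gamma(A_j^++A_j^-)$. Thus the modulus of the first sum is at most $\gamma^{N(x,v)}$ times the second. Averaging the integral over $\epsilon$ and using $|\Delta|\le4$, we bound the modulus of the covariance by
\[
\Gamma_{k,n}=2\iint\gamma^{N(x,v)}w(x)w(v)\,dx\,dv .
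\]

Let $O(x)=\#\{k<j\le n:x_j\notin B\}$. Then $N(x,v)\ge t-1-2O(x)-2O(v)$, which is at least $t/2-2$ if both $O(x)$ and $O(v)$ are less than $(t+1)/9$. Hence
\[
\Gamma_{k,n}\le2\gamma^{t/2-2}+4\,\PP'\big(O(X)\ge(t+1)/9\mid\cG_n\big).
\]
Lemma \ref{Locc} with $U_j=V(X_{k+j})$ gives $\PP'(O(X)\ge(t+1)/9\mid\cF_k)\le V(X_k)\beta^{t+1}$. Conditioning on $\cG_k$ completes the proof of Lemma \ref{Lcov}.

\medskip\noindent
\emph{Proof of Lemma \ref{Llyap}.}
For $j,k\ge0$ define
\[
G_j^0=\{X_j\in B,\ \mu_j'(V)\le R\},\qquad G_j=G_j^0\cap\{X_{j+1}\in B\},
\]
\[
\tau_k=\min\{j\ge k:G_j\text{ occurs}\},\qquad W_k=\EE'\big(r^{-(\tau_k-k)}\mid\cF_k\big).
\]
Note that $G_j^0\in\cF_j$, $G_j\in\cF_{j+1}$, and $\{\tau_k\ge j\}\in\cF_j$.

\smallskip
{\bf 1.} We first show that on $G_j$ the hidden past has a bounded effect on the future. On $G_j^0$ we have $\mu_j'(B)\ge1/2$. By (B2), for $x\in B$ the function
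\[
h_x(z)=\one_B(z)\,p_{j+1}(x,z)/\pi_j(z)\qquad(0/0=0)
\]
is then at most $2D$. The variable $X_{j+1}$ has density $p_{j+1}(X_j,\cdot)$ given $\cF_j$, and density $\pi_j$ given $\cG_j$. The law of everything that follows depends only on $X_{j+1}$ and $Y_{1:j}$. Hence, for any bounded or nonnegative function $\Phi$ of $(X_i)_{i>j}$ and $(Y_i)_{i\ge1}$,
\begin{equation}\label{dom}
\EE'(\one_{G_j}\Phi\mid\cF_j)=\one_{G_j^0}\,\EE'\big(h_x(X_{j+1})\Phi\mid\cG_j\big)\big|_{x=X_j}.
\end{equation}

\smallskip
{\bf 2.} Since $\mu_i'(V)=\EE'(V(X_i)\mid\cG_i)$, assumption (B1) implies
\[
\EE'(\mu_{i+1}'(V)\mid\cG_i)\le\rho\,\mu_i'(V)+K .
\]
Let $t\ge1$. Among the indices $j\le i\le j+t+1$, let $N_1$ count those with $V(X_i)>R$, and $N_2$ those with $\mu_i'(V)>R$. If $\tau_{j+1}>j+t$, then $2N_1+N_2\ge t$, so one of the two counts is at least $t/3\ge(t+2)/9$. Applying Lemma \ref{Locc} to each of them, we get
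\[
\PP'(\tau_{j+1}>j+t\mid\cG_j)\le2\mu_j'(V)\beta^t .
\]
As $r>\beta$, this yields
\begin{equation}\label{tail}
\EE'\big(r^{-(\tau_{j+1}-j)}\mid\cG_j\big)\le C\mu_j'(V).
\end{equation}
Since $\tau_k\le\tau_{k+1}$, every $W_k$ is integrable and $\EE'W_0\le CK$. This is (\ref{drift}) for $k=-1$. For $k\ge0$ we have $\tau_{k+1}=\tau_k$ outside $G_k$, whence
\[
r^{-(\tau_{k+1}-k-1)}\le r\cdot r^{-(\tau_k-k)}+\one_{G_k}\,r^{-(\tau_{k+1}-k)} .
\]
The time $\tau_{k+1}$ is a function of $(X_i)_{i>k}$ and of the observations. By (\ref{dom}) and (\ref{tail}), the last term has conditional expectation at most $2DCR$ given $\cF_k$. This proves (\ref{drift}).

\smallskip
{\bf 3.} Let $j<n$ and take $\Phi=Z_n$ in (\ref{dom}). Given $\cG_n$, the expectation of $h_x(X_{j+1})Z_n$ is a covariance as in Lemma \ref{Lcov}. That lemma and (\ref{stay}) give
\[
|\EE'(\one_{G_j}Z_n\mid\cF_j)|\le Cr^{n-j}\one_{G_j^0}\le\frac{C}{1-\rho_1}\,r^{n-j}\,\PP'(G_j\mid\cF_j).
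\]
Since $\{\tau_k=j\}=\{\tau_k\ge j\}\cap G_j$ and $|Z_n|\le2$, it follows that
\begin{align*}
|\EE'(Z_n\mid\cF_k)|&\le C\sum_{j=k}^{n-1}r^{n-j}\,\PP'(\tau_k=j\mid\cF_k)+2\,\PP'(\tau_k\ge n\mid\cF_k)\\
&\le C\,\EE'(r^{n-\tau_k}\mid\cF_k)=Cr^{n-k}W_k .
\end{align*}
Lemma \ref{Llyap} is proved.

\medskip\noindent
\emph{Proof of Lemma \ref{Lmax}.}
Let $\varphi(t)=t\ln t-t+1\ge0$. For $-1\le k<n$ we have
\begin{equation}\label{ent}
\EE'\big[L_k\,\varphi(L_n/L_k)\big]=\kappa_{k+1}+\dots+\kappa_n ,
\end{equation}
where the ratio is taken to be $1$ if $L_k=0$. The function $t(\ln t-a)/\varphi(t)$ is continuous on $[e^a,\infty)$ and tends to $1$ at infinity. So $t(\ln t-a)^+\le C_a\varphi(t)$ for all $t\ge0$, and (\ref{ent}) gives $\EE g_j\le C_a\kappa_j$.

Fix a sample point. Take the largest $n\le N$ for which $J_n(b)$ occurs, and an interval $[k,n]$ as in the definition of $J_n(b)$. Repeat with the largest such index below $k$, and so on. The intervals obtained are disjoint and cover all such indices. Therefore
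\[
b\sum_{n=0}^N\one_{J_n(b)}\le\sum_{j=0}^Ng_j ,
\]
which gives the first bound. On $J_n(b)$ we also have $\sum_{j=0}^ng_j/(n-j+1)>b$, and Markov's inequality gives the second. Lemma \ref{Lmax} is proved.

\section{Proof of Theorem \ref{T1}}

{\bf 1.} We decompose the likelihood ratio along the returns of $W$ to a bounded set. Indexing martingale increments by return times is a device from \cite{DG}.

Put $s=(1+r)/2$ and $M=2C_0/(1-r)$. Fix $n$ and a residual $Z_n$, and let $u_j=\EE'(Z_n\mid\cF_j)$. For $-1\le k<n$ set
\[
I_k=\one(W_k\le M),\qquad\sigma_k=n\wedge\min\{j>k:W_j\le M\}.
\]
By (\ref{drift}), $\EE'(W_{j+1}\mid\cF_j)\le s\,(W_j\vee M)$. So $s^{-j}W_j$, for $j\ge k+1$ and stopped at $\sigma_k$, is a $\PP'$-supermartingale. As $W\ge1$, we get
\[
I_k\,\EE'\big(s^{-(\sigma_k-k)}\mid\cF_k\big)\le M .
\]
Using (\ref{decay}) when $\sigma_k<n$, and $|Z_n|\le2$ when $\sigma_k=n$, we find
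\begin{equation}\label{ubound}
|u_{\sigma_k}|\le Cs^{n-\sigma_k},\qquad\text{hence}\qquad I_k\,\EE'(u_{\sigma_k}^2\mid\cF_k)\le Cs^{n-k}.
\end{equation}

Since $I_{-1}=1$, we have the telescoping sum $L_n-1=\sum_{k=-1}^{n-1}I_k(L_{\sigma_k}-L_k)$. Also $\EE'Z_n=0$. With $\Lambda_k=L_{\sigma_k}/L_k$, conditioning on $\cF_{\sigma_k}$ gives
\begin{equation}\label{tele}
\EE Z_n=\EE'[(L_n-1)Z_n]=\sum_{k=-1}^{n-1}\EE'\big[I_kL_k(\Lambda_k-1)\,u_{\sigma_k}\big].
\end{equation}
Put $\lambda=s^{1/4}$, and from now on take $a=\ln(1/\lambda)$ in the definition of $g_j$. We split each term of (\ref{tele}) according to whether the event $E_k=\{\Lambda_k\le\lambda^{-2(n-k)}\}$ occurs.

\medskip\noindent
{\bf 2.} Since $\varphi''(t)=1/t$, we have $(t-1)^2\le2(t\vee1)\varphi(t)$. By optional stopping, Jensen's inequality and (\ref{ent}),
\[
\EE'\big[L_k(\Lambda_k-1)^2\one_{E_k}\big]\le2\lambda^{-2(n-k)}\EE'[L_k\varphi(\Lambda_k)]\le2\lambda^{-2(n-k)}\sum_{j=k+1}^n\kappa_j .
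\]
By (\ref{ubound}), $\EE'[L_kI_ku_{\sigma_k}^2]\le C\lambda^{4(n-k)}$. By the Cauchy--Schwarz inequality, the events $E_k$ contribute to (\ref{tele}) at most
\[
C\sum_{k=-1}^{n-1}\lambda^{n-k}\sum_{j=k+1}^n\sqrt{\kappa_j}\le\frac{C}{1-\lambda}\sum_{j=0}^n\lambda^{n-j}\sqrt{\kappa_j}.
\]

\medskip\noindent
{\bf 3.} Outside $E_k$ we have $0\le L_k(\Lambda_k-1)\le L_{\sigma_k}$. By (\ref{ubound}), the rest of (\ref{tele}) is bounded by an expectation under the true law, namely
\[
C\,\EE\sum_{k=-1}^{n-1}I_k\,\one_{E_k^c}\,s^{n-\sigma_k}.
\]
On $E_k^c$ we have $\ell_{k+1}+\dots+\ell_{\sigma_k}>2a(n-k)$. Then $g_{k+1}+\dots+g_n>a(n-k)$, so $J_n(a)$ occurs. The times $\sigma_k$ with $I_k=1$ are distinct, so $\sum_kI_ks^{n-\sigma_k}\le1/(1-s)$. Taking the supremum over residuals, we conclude that
\begin{equation}\label{key}
e_n\le C\sum_{j=0}^n\lambda^{n-j}\sqrt{\kappa_j}+C\,\PP(J_n(a)).
\end{equation}

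\medskip\noindent
{\bf 4.} The bound (\ref{point}) follows from (\ref{key}) and the last bound of Lemma \ref{Lmax}. Squaring (\ref{key}), and using the Cauchy--Schwarz inequality and $\PP(J_n(a))\le1$, we get
\[
e_n^2\le C\sum_{j=0}^n\lambda^{n-j}\kappa_j+C\,\PP(J_n(a)).
\]
Summation over $n\le N$ and Lemma \ref{Lmax} give (\ref{main}). Theorem \ref{T1} is proved.

\section{Proof of Theorem \ref{T2}}

Put $\delta=\kappa\ln(1/\kappa)$. By Lemma \ref{Lmax}, $\PP(J_n(a))$ is of order $\kappa$ on average over $n$. We will show that in the homogeneous case it is at most $C\delta$ for every $n$.

Let $\alpha_j$ and $\alpha_j'$ be the laws of $X_j$ under $\PP$ and $\PP'$. We use Harris' theorem in the following form \cite{HM}. Suppose that $PV\le\rho V+K$, and that the measures $P(x,\cdot)$ with $V(x)\le R'$ have a common minorant of mass $\varepsilon>0$, where $R'>2K/(1-\rho)$. Then
\[
\|\alpha P^m-\alpha'P^m\|_{TV}\le C_*\,r_*^m\,(\alpha(V)+\alpha'(V))
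\]
for all probability measures $\alpha,\alpha'$, where $C_*$ and $r_*<1$ depend only on $\rho,K,R',\varepsilon$. By (B2) and (\ref{stay}), this applies with $R'=2R$ and $\varepsilon=(1-\rho_1)/D$. Also $\alpha_j'(V)\le K/(1-\rho)$ for all $j$. So there is an integer $m$ with $1\le m\le C\ln(1/\kappa)$ such that
\begin{equation}\label{mchoice}
\lambda^m\le\kappa,\qquad\|\alpha_j'-\alpha_m'\|_{TV}\le C\kappa\quad\text{for all }j\ge m .
\end{equation}

\medskip\noindent
{\bf 1.} We claim that
\begin{equation}\label{hkey}
\EE\,d^2(\mu_n,\mu_n')\le C\delta+C\,\PP(J_n(a)).
\end{equation}
Let $k=(n-m)\vee(-1)$ and $d\PP^\circ=L_k\,d\PP'$. This law follows the true model up to time $k$ and the wrong one afterwards. Let $\mu_n^\circ$ be its exact filter. The entropy of $\PP$ with respect to $\PP^\circ$ on $\cF_n$ equals $\kappa_{k+1}+\dots+\kappa_n\le m\kappa$. By the chain rule for entropy,
\[
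\EE\,d^2(\mu_n,\mu_n^\circ)\le m\kappa .
\]

Now apply (\ref{key}) with $\PP^\circ$ as the true law. Its log-likelihood increments are $\ell_j\one(j\le k)$. So its analogue of $J_n(a)$ belongs to $\cF_k$, on which $\PP^\circ=\PP$, and is contained in $J_n(a)$. Hence
\[
\EE^\circ\|\mu_n^\circ-\mu_n'\|_{TV}\le C\lambda^m+C\,\PP(J_n(a)).
\]
By (\ref{hell}), applied to $\PP$ and $\PP^\circ$ on $\cF_n$ with $F=\frac12\|\mu_n^\circ-\mu_n'\|_{TV}$,
\[
\EE\,d^2(\mu_n^\circ,\mu_n')\le\EE\|\mu_n^\circ-\mu_n'\|_{TV}\le2\,\EE^\circ\|\mu_n^\circ-\mu_n'\|_{TV}+4m\kappa .
\]
The triangle inequality for $d$ gives (\ref{hkey}).

\medskip\noindent
{\bf 2.} Erase the observations from both models. The entropy of step $j\ge1$ becomes the mean entropy of $Q(X_{j-1},\cdot)$ with respect to $P(X_{j-1},\cdot)$, which is at most $\kappa_j$. The two filters become $\alpha_j$ and $\alpha_j'$. So (\ref{hkey}) and Lemma \ref{Lmax} provide numbers $b_j\ge0$ with
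\[
d^2(\alpha_j,\alpha_j')\le C\delta+b_j,\qquad\sum_{j=0}^Nb_j\le C(N+1)\kappa\quad\text{for all }N .
\]
In particular $b_m\le C\delta$. Together with (\ref{mchoice}), this gives
\begin{equation}\label{near}
d^2(\alpha_m,\alpha_j)\le C(\delta+b_j),\qquad j\ge m .
\end{equation}

\medskip\noindent
{\bf 3.} For $n\le m$, Lemma \ref{Lmax} gives $\PP(J_n(a))\le C(m+1)\kappa\le C\delta$. Let $n=m+t$ with $t\ge1$. By homogeneity, there is one measurable function $g$ such that $g_j=g(X_{j-1},X_j,Y_j)$ $\PP$-a.s.\ for all $j\ge1$. Let $F(x)$ be the probability, for the true model started at $x$, that
\[
\sum_{j=k}^tg(X_{j-1},X_j,Y_j)>\frac a2(t-k+1)\quad\text{for some }1\le k\le t .
\]
By the Markov property, $\alpha_j(F)\le\PP(J_{j+t}(a/2))$. By (\ref{hell}) and (\ref{near}),
\[
\alpha_m(F)\le2\,\PP(J_{j+t}(a/2))+C(\delta+b_j),\qquad j\ge m .
\]
Average over $m\le j\le N$ and let $N\to\infty$. Lemma \ref{Lmax} and the bound on $\sum b_j$ give $\alpha_m(F)\le C\delta$.

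Suppose that $J_n(a)$ occurs and that $g_0+\dots+g_m\le a/2$. Then $g_k+\dots+g_n>\frac a2(n-k+1)$ for some $k>m$. Indeed, if the index in the definition of $J_n(a)$ is at most $m$, then $k=m+1$ works. Consequently,
\[
\PP(J_n(a))\le\frac2a\sum_{j=0}^m\EE g_j+\alpha_m(F)\le C\delta .
\]
Insert this in (\ref{key}) and (\ref{hkey}), and note that $\delta\le\sqrt\kappa$. Theorem \ref{T2} is proved.

\section{Proof of Theorem \ref{T3}}

{\bf 1.} The signal is a variant of the usual renewal chain (cf.\ \cite[Remark 3]{DG}). Its state $X_n=(z_n,S_n)$ consists of a level in $\{0,1,\dots\}$ and a sign, and $X_0=(0,+1)$. From level $z$ the chain \emph{renews} with probability $4^{-z}$: it draws a new level $z'$ with probability $2^{-z'-1}$, and an independent fair sign. Otherwise it moves to level $z-1$ and keeps its sign.

The function $V=(3/2)^z$ satisfies $PV\le\frac23V+2$. Its sublevel sets are finite and all transition probabilities are positive. So (B1)--(B2) hold.

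We need two facts. First, from level $z$ the chain descends to $0$ without renewal with probability at least $1-\sum_{j\ge1}4^{-j}=2/3$. Second,
\begin{equation}\label{levels}
2^{-z-5}\le\PP(z_n=z)\le2^{-z},\qquad n\ge1 .
\end{equation}
The upper bound follows by summing over the time of the last renewal. It implies $\EE z_{n-1}\le2$. By Jensen's inequality, step $n$ is then a renewal with probability $\EE4^{-z_{n-1}}\ge1/16$, which gives the lower bound.

\medskip\noindent
{\bf 2.} For (a), let $Y_n=\pm1$. Given the signal, let its mean be $0$ in the wrong model and $\sqrt\kappa\,\one(z_n=0)$ in the true one. Then $\kappa_n\le\kappa$, and $\mu_n'$ is the unconditional law of $X_n$. By (\ref{levels}), $p=\PP(z_n=0)$ lies in $[1/32,31/32]$. Hence
\[
e_n\ge\EE\big[Y_n(\one(z_n=0)-p)\big]=\sqrt\kappa\,p(1-p)\ge c\sqrt\kappa .
\]

\medskip\noindent
{\bf 3.} For (b), let $l=\lceil\log_2(1/\kappa)\rceil$ and $Y_n=(z_n,\eta_n)$. In the wrong model $\eta_n$ is an independent fair sign. The true model is the same, except that $\eta_n=S_n$ when $z_n=l$. Then $\kappa_n=\PP(z_n=l)\ln2\le\kappa$. By symmetry, the sign has mean zero under $\mu_n'$ for $n\ge1$. For $n\ge l$ put
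\[
T_n=\sum_{i=0}^{l-1}\eta_{n-i}\,\one\big(z_{n-i+j}=l-j\ \text{for all }0\le j\le i\big).
\]
The events in this sum are disjoint, so $\EE T_n^2\le l2^{-l}$. If a renewal occurs in $(n-i,n]$, then $S_n$ is a fair sign independent of $\eta_{n-i}$ and of the levels. Therefore
\[
\EE(T_nS_n)=\sum_{i=0}^{l-1}\PP\big(z_{n-i}=l,\ \text{no renewal in }(n-i,n]\big)\ge\tfrac23\,l\,2^{-l-5}.
\]
Since $T_n$ is $\cG_n$-measurable, the Cauchy--Schwarz inequality gives
\[
\EE\|\mu_n'-\mu_n\|_{TV}^2\ge\EE\big[\EE(S_n\mid\cG_n)^2\big]\ge\frac{(\EE\,T_nS_n)^2}{\EE T_n^2}\ge\frac{l2^{-l}}{48^2}\ge c\kappa\ln(1/\kappa).
\]

\medskip\noindent
{\bf 4.} For (c) we use false alarms, timed so that the effect of each lasts until time $n$. An observation is either silence or an alarm naming a level $y$. Put $\varepsilon=\kappa/4$. In the wrong model, at level $z$, silence has probability $1-\varepsilon$ and an alarm $y\ne z$ has probability $\varepsilon2^{-y-6}$. The alarm $z$ has the remaining probability, which is at least $\varepsilon/2$.

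In the true model, at time $k\le n$ and independently of everything else, the alarm $y_k=n-k+3$ is given with probability
\[
\varepsilon_k=\frac{\kappa}{18(n-k+1)}\le\varepsilon ,
\]
and otherwise there is silence. After time $n$ the two models agree. For $1\le k\le n$,
\[
\kappa_k\le\ln\frac1{1-\varepsilon}+\varepsilon_k(y_k+6)\ln2\le\frac\kappa2+\frac\kappa2=\kappa .
\]
The true observations carry no information, so $\mu_n(z=3)\le1/8$ by (\ref{levels}).

Silence does not change the prediction of the wrong filter. Suppose that an alarm occurs at time $k$, and that the predicted probability of level $y_k$ is at least $2^{-y_k-5}$. Then Bayes' formula gives $\mu_k'(z=y_k)\ge1/2$. At the first alarm the supposition holds by (\ref{levels}). At each later alarm it holds by induction, because $y_k$ decreases by one per step, and so the predicted probability is at least $\frac12\cdot\frac23$. For the same reason, $\mu_n'(z=3)\ge1/3$ if there has been at least one alarm. Thus
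\[
e_n\ge\Big(\frac13-\frac18\Big)\Big(1-\prod_{k=1}^n(1-\varepsilon_k)\Big)\ge\frac5{24}\Big(1-(n+1)^{-\kappa/18}\Big)\ge c\min\big(1,\kappa\ln(n+1)\big).
\]
Theorem \ref{T3} is proved.

\end{document}
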